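\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\def\PP{\mathbb{P}}
\def\Id{\mathrm{Id}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\eps{\varepsilon}
\def\rwh{r_{\rm wh}}
\def\rsoft{r_{\rm soft}}

\begin{document}

\title[How much should the responses be whitened?]{Variable selection in multivariate linear models: how much should the responses be whitened?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
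In this paper, we ask which linear transformation of the responses should precede the Lasso in a multivariate linear model with stationary Gaussian errors. We judge a transformation by the smallest coefficient size at which every sparse sign pattern is recovered. We prove that no transformation improves on soft thresholding of the least squares estimator, which for an orthonormal design is the Lasso on the raw data. This holds over all positive definite quadratic losses and all penalty weights, possibly computed from the residuals, even if an oracle picks the regularization parameter. We also compute the exact threshold of the usual whitening by the covariance matrix. It is strictly worse whenever the errors are correlated, and for AR(1) errors and an orthonormal design it is finite if and only if $|\phi|<1/3$. The dependence is nevertheless useful. We find the exact minimax threshold, show that it lies strictly below that of all these Lasso estimators, and attain it with an adaptive procedure that whitens only in order to locate the coefficients.
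\end{abstract}

\maketitle

\section{Introduction}

In fields such as metabolomics, many ordered and correlated responses are regressed on a few common predictors, and one wants to know which predictor acts on which response. The usual model is
\begin{equation}\label{eq:model}
Y=XB+E,
\end{equation}
where $Y$ is $n\times q$, the design $X$ is $n\times p$, the $p\times q$ matrix $B$ is sparse, and the rows of $E$ are independent with law $\mathcal N(0,\Sigma)$.

Following \citet{rothman} and \citet{leeliu}, \citet{source} proposed to multiply \eqref{eq:model} on the right by an estimator of $\Sigma^{-1/2}$ and then to apply the Lasso of \citet{tib}. They prove sign consistency for growing $q$ under the Irrepresentable Condition of \citet{zhaoyu}, check this condition for AR(1) errors and certain supports, and observe large gains from whitening in simulations. Their theory does not compare the whitened Lasso with the raw one. Moreover, any invertible matrix could be used in place of $\Sigma^{-1/2}$, so one could also whiten partially. We ask here which choice gives the best guarantee.

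To make the question precise, write $X'X=nG$ and
\[
Z=\sqrt n\,vec\big((X'X)^{-1}X'Y\big),\qquad \beta=\sqrt n\,vec(B),\qquad \widehat E=Y-X(X'X)^{-1}X'Y.
\]
Then
\[
Z=\beta+\xi,\qquad \xi\sim\mathcal N(0,\Gamma),\qquad \Gamma=\Sigma\otimes G^{-1}.
\]
The residual matrix $\widehat E$ is independent of $Z$, and its law does not depend on $B$. We consider the estimators
\begin{equation}\label{eq:lasso}
\widehat\beta(\lambda)=\mathrm{Argmin}_x\Big\{\tfrac12(Z-x)'W(Z-x)+\lambda\sum_j w_j|x_j|\Big\}.
\end{equation}
We call $(W,w)$ a \emph{whitening rule} if $W$ is a symmetric positive definite $pq\times pq$ matrix, the $w_j$ are positive, and both depend on $Y$ only through $\widehat E$. A rule may use the true $\Sigma$. With unit weights and up to a rescaling of $\lambda$, the choice $W=\widehat\Sigma^{-1}\otimes G$ gives the estimator of \citet{source}, and $W=\Id\otimes G$ gives the raw Lasso. The choice $W=\Id$ gives soft thresholding of $Z$. This is the preconditioned Lasso of \citet{jiarohe}, and it is the raw Lasso when $G$ is a multiple of the identity.

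Our main result, Theorem~\ref{th:any}, is that for stationary errors $W=\Id$ is optimal among all whitening rules, down to the constant in the required coefficient size. Theorem~\ref{th:white} gives the exact constant for whitening by $\Sigma$, and Theorem~\ref{th:minimax} gives the exact constant for the best procedure of any kind. The three constants are distinct whenever the errors are correlated.

Let us compare these results with earlier work. Given transformations have been analyzed by \citet{wauthier}, \citet{jiarohe} and \citet{nobari}; see \citet{nouraie} for a recent overview. \citet{jijin} show that the Lasso is suboptimal for tridiagonal Gram matrices, and \citet{pathak} show that soft thresholded least squares can beat it in estimation error. The conflict between a penalty large enough to remove the noise and the bias that it causes was studied for prediction by \citet{bellec}. \citet{kelner} prove lower bounds against all linear changes of the \emph{penalty}, for noiseless and ill-conditioned random designs. We know of no earlier sharp threshold that is optimized over all quadratic \emph{losses}.

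For support recovery by arbitrary procedures, the sharp threshold is known for independent errors \citep{butucea}. \citet{gaostoev} show that it stays sharp under very general dependence within the class of thresholding procedures. \citet{halljin} showed that dependence helps in detecting a sparse signal, and \citet{jijin}, \citet{jzz} and \citet{lizhong} obtain optimal selection errors under dependence. In these four papers the support is drawn at random, so that it splits into clusters of bounded size. Theorem~\ref{th:minimax} allows arbitrary supports, and its threshold contains a new term due to long clusters.

Section~\ref{sec:theo} states the results and specializes them to AR(1) errors. Section~\ref{sec:num} evaluates the thresholds numerically. Section~\ref{sec:proofs} contains the proofs, which rely on the lemmas of Section~\ref{sec:lemmas}.

\section{Theoretical results}\label{sec:theo}

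All limits are taken as $q\to\infty$. The sample size $n=n_q$ may be bounded or not. We assume throughout that:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $p$ is fixed, $n>p$, and $G=X'X/n$ is a fixed positive definite matrix;
\item\label{A2} $\Sigma_{t,t'}=\gamma(t-t')$, where $\gamma$ is a fixed autocovariance function such that $\sum_{h}|\gamma(h)|<\infty$ and $f(\theta)=\sum_h\gamma(h)e^{\mathrm ih\theta}>0$ for all $\theta$.
\end{enumerate}
Vectors are indexed by $\cI=\{1,\dots,p\}\times\{1,\dots,q\}$, and $j=(i,t)$ is said to lie in row $i$ and column $t$. For matrices, $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row. We fix $c\in(0,1)$, write $J$ for the support of $\beta$, and set, for $r>0$,
\[
a_q=\sqrt{2\log q},\qquad \Theta(r)=\big\{\beta:\ |J|\le q^c,\ |\beta_j|\ge r a_q\text{ for all }j\in J\big\}.
\]
Thus the nonzero entries of $B$ are at least $r\sqrt{2\log q/n}$ in modulus. Our negative results on the Lasso concern the event
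\[
\cR=\big\{\sign(\widehat\beta(\lambda))=\sign(\beta)\text{ for some }\lambda\ge0\big\},
\]
so they apply to every way of choosing $\lambda$.

\subsection{Case where the responses are whitened by $\Sigma$}

For $1\le i\le p$, let
\begin{gather*}
\sigma_i^2=\gamma(0)(G^{-1})_{i,i},\qquad \omega_i=\frac{G_{i,i}}{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{f(\theta)},\\
\ell_i=\sum_{h\in\mathbb Z}|\gamma(h)|\sum_{i'=1}^p|(G^{-1})_{i,i'}|,\qquad \Delta_i=2\sigma_i^2-\ell_i,
\end{gather*}
and let $\sigma=\max_i\sigma_i$. If all the $\Delta_i$ are positive, put
\[
\Lambda=\max_i\max\Big\{\sqrt{\omega_i},\frac{\sigma_i\sqrt c}{\Delta_i}\Big\},\qquad \rwh=\max_i\big(\Lambda\ell_i+\sigma_i\sqrt c\big).
\]
Otherwise put $\rwh=\infty$.

\begin{theo}\label{th:white}
Let $\widehat\Sigma$ be a symmetric positive definite function of $\widehat E$ with $\|\widehat\Sigma-\Sigma\|_\infty=o_P(1)$, for instance $\widehat\Sigma=\Sigma$. Take $W=\widehat\Sigma^{-1}\otimes G$ and unit weights.
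\begin{enumerate}[label=\rm(\roman*)]
\item If $r>\rwh$, there is a constant $\Lambda'$ such that
\[
\inf_{\beta\in\Theta(r)}\PP_\beta\big(\sign(\widehat\beta(\Lambda'a_q))=\sign(\beta)\big)\to1.
\]
\item If $r<\rwh$, then $\inf_{\beta\in\Theta(r)}\PP_\beta(\cR)\to0$.
\end{enumerate}
\end{theo}

\begin{remark}
The condition $\min_i\Delta_i>0$ is a diagonal dominance condition on $\Gamma$. The link between diagonal dominance of the inverse Gram matrix and irrepresentability is known, see \citet[Section 4]{strong}. The contribution of Theorem~\ref{th:white} is the value of the threshold.
\end{remark}

The lower bounds for the Lasso use the following form of its optimality conditions \citep{zhaoyu,wainwright}, in which we invert on any superset of the support. For a rule $(W,w)$ and $S\subset\cI$, let
\[
A=\diag(w)^{-1}W,\qquad R^S=(A_{S,S})^{-1},\qquad \eta^S=R^S(A\xi)_S=\xi_S+R^SA_{S,S^c}\xi_{S^c},
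\]
and let $F=\{u\in[-1,1]^{\cI}:u_J=\sign(\beta_J)\}$.

\begin{prop}\label{prop:kkt}
If $\sign(\widehat\beta(\lambda))=\sign(\beta)$, there is $u\in F$ such that
\[
(\widehat\beta(\lambda)-\beta)_S=\eta^S-\lambda R^Su_S\qquad\text{for all }S\supset J.
\]
\end{prop}

\subsection{Case where the whitening rule is arbitrary}

For an integer $L$, let $\cD_L=\{1,\dots,p\}\times\{-L,\dots,L\}$, which has $D=p(2L+1)$ elements. Place in $\cI$ consecutive disjoint translates $I_1,\dots,I_Q$ of $\cD_L$, with $Q=\lfloor q/(2L+1)\rfloor$. We call them \emph{blocks}. Let $\pi_{L,r}$ be the following distribution on $\Theta(r)$. Choose uniformly a set $\cJ$ of $m=\lfloor q^c/D\rfloor$ blocks, fill them with independent symmetric values $\pm ra_q$, and set the other entries to zero.

\begin{theo}\label{th:any}
Let $\rsoft=(1+\sqrt c)\,\sigma$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $r>\rsoft$, the conclusion of Theorem~\ref{th:white}(i) holds for $W=\Id$ and unit weights.
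\item If $r<\rsoft$, there is an integer $L$ such that
\[
\limsup_{q\to\infty}\ \sup_{(W,w)}\ \int\PP_\beta(\cR)\,d\pi_{L,r}(\beta)\le\frac12,
\]
where the supremum is over all whitening rules.
\end{enumerate}
In particular, no whitening rule is sign consistent uniformly over $\Theta(r)$ when $r<\rsoft$.
\end{theo}

\begin{remark}
No structure and no bound on the condition number is imposed on $W$. The difficult coefficients are not tailored to $W$ either: they are runs of fixed length, with random positions and signs. We do not know whether $1/2$ can be replaced by $0$. The theorem does not cover weights or matrices that depend on $Z$, as in the adaptive Lasso or in joint estimation of $B$ and $\Sigma$.
\end{remark}

The reason behind Theorem~\ref{th:any} is the inequality $\|\xi\|_\infty\le\|A^{-1}\|_\infty\|A\xi\|_\infty$. A penalty $\lambda$ that dominates the whitened noise $A\xi$ can cause a bias $\lambda\|A^{-1}\|_\infty$ that dominates the raw noise. This bias, however, is attained at one coordinate and by a dense sign pattern that depends on $A$. We need it at nearly $q^c$ coordinates at once, under a sparse random pattern. The next proposition provides this.

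Fix an entry of $\cD_L$, and let $o_k$ be its translate in $I_k$. For $k\notin\cJ$ and $j\in\cJ$, set
\begin{equation}\label{eq:b}
b_k^+=\min_{S\supset J\cup I_k}\ \max_{u\in F}\big|(R^Su_S)_{o_k}\big|,\qquad
b_j^-=\max_{S\supset J}\ \min_{u\in F}\ \sign(\beta_{o_j})\,(R^Su_S)_{o_j}.
\end{equation}
By Proposition~\ref{prop:kkt}, $\lambda b_k^+$ bounds from above the noise that an empty block can absorb, and $\lambda b_j^-$ bounds from below the shrinkage in an active block.

\begin{prop}\label{prop:swap}
Fix $L$ and $\alpha\in(0,1)$, and let $M=\lceil\log q\rceil$. The following holds with $\pi_{L,r}$-probability tending to one, uniformly over deterministic rules $(W,w)$. There is $\kappa\ge0$ such that $b_k^+\le\kappa$ for at least $(Q-m)/(4M)$ blocks $k\notin\cJ$, and $b_j^-\ge\alpha\kappa$ for at least $m/(4M)$ blocks $j\in\cJ$.
\end{prop}

\begin{remark}
Bounds on the eigenvalues of $\Sigma$ cannot replace \ref{A2} in Theorem~\ref{th:any}. Take $p=G=1$, $c<1/2$ and $W=\Sigma^{-1}=\Id+\mathsf H/2$, where $\mathsf H$ is symmetric and orthogonal with entries $\pm q^{-1/2}$. Then $\|W_{S,S}-\Id\|_\infty\to0$ uniformly over $|S|\le q^c+1$, and criterion \eqref{eq:iff} below gives recovery for all $r>1+\sqrt c$. Yet the variances of the $\xi_j$ tend to $4/3$.
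\end{remark}

\subsection{Case where the selection procedure is arbitrary}

Let $\Gamma_\infty$ be the operator on $\ell^2(\{1,\dots,p\}\times\mathbb Z)$ with entries $\gamma(t-t')(G^{-1})_{i,i'}$. By \ref{A1} and \ref{A2}, its spectrum lies in $[C_0^{-1},C_0]$ for some constant $C_0$, and so does that of $\Gamma$. Let $\cU$ be the set of nonzero finitely supported vectors whose nonzero entries have modulus at least $1$. Define
\[
\|u\|_*^2=\langle u,\Gamma_\infty^{-1}u\rangle,\qquad \frac1\tau=\inf_{u\in\cU}\|u\|_*,\qquad
r_*=\max\big\{(1+\sqrt c)\,\tau,\ 2\sqrt c\,\sigma\big\}.
\]

The following procedure uses none of $c$, $r$ and $\gamma$. Take $L=\lceil\log\log q\rceil$ and
\begin{gather*}
\widehat\gamma(h)=\frac1{(n-p)q}\sum_{t=1}^{q-|h|}(\widehat E_{\bullet,t})'\widehat E_{\bullet,t+|h|},\\
\widehat\Gamma_L=\big(\widehat\gamma(t-t')\big)_{|t|,|t'|\le L}\otimes G^{-1},\qquad
\widehat\sigma^2=\widehat\gamma(0)\max_i(G^{-1})_{i,i}.
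\end{gather*}
Write $Z^{(t)}$ for the restriction of $Z$ to columns $t-L,\dots,t+L$.
\begin{itemize}
\item Keep the first $L$ and the last $L$ columns, and every other column $t$ such that $\|\widehat\Gamma_L^{-1/2}Z^{(t)}\|_2>a_q+\sqrt{a_q}$. Let $\widehat N$ be the number of columns kept.
\item Set $\widehat s_j=\sign(Z_j)$ if $j$ lies in a kept column and $|Z_j|>\widehat\sigma\big((2\log\widehat N)^{1/2}+\sqrt{a_q}\big)$. Set $\widehat s_j=0$ otherwise.
\end{itemize}
Screening with local $\chi^2$ statistics and then cleaning is the strategy of \citet{jzz}, where constrained quadratic minima similar to $1/\tau^2$ also appear. Here the cleaning step uses the unwhitened data, which is why clusters of any length can be handled.

\begin{theo}\label{th:minimax}
\begin{enumerate}[label=\rm(\roman*)]
\item If $r>r_*$, then $\inf_{\beta\in\Theta(r)}\PP_\beta(\widehat s=\sign(\beta))\to1$.
\item If $r<r_*$, then $\sup_{\widetilde s}\inf_{\beta\in\Theta(r)}\PP_\beta(\widetilde s=\sign(\beta))\to0$. The supremum is over all estimators, including those that use $\Sigma$, $c$ and $r$.
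\item If $\gamma(h)\ne0$ for some $h\ne0$, then $r_*<\rsoft<\rwh$.
\end{enumerate}
\end{theo}

\subsection{The AR(1) case}

In this subsection $G=\Id$ and $\gamma(h)=\phi^{|h|}/(1-\phi^2)$, with $|\phi|<1$.

\begin{prop}\label{prop:ar}
We have
\[
r_*=\max\Big\{\frac{1+\sqrt c}{\sqrt{1+\phi^2}},\frac{2\sqrt c}{\sqrt{1-\phi^2}}\Big\},\qquad \rsoft=\frac{1+\sqrt c}{\sqrt{1-\phi^2}}.
\]
If $|\phi|\ge1/3$, then $\rwh=\infty$. Otherwise
\[
\rwh=\max\Big\{\frac{\sqrt{1+\phi^2}}{(1-|\phi|)^2},\ \frac{1+|\phi|}{1-3|\phi|}\sqrt{\frac c{1-\phi^2}}\Big\}+\sqrt{\frac c{1-\phi^2}}.
\]
\end{prop}

This does not contradict \citet{source}, whose Proposition 6 excludes runs of three or more active columns in a row of $B$. On scattered supports whitening does help, as in the random support models of \citet{jijin} and \citet{lizhong}. We record this for comparison.

\begin{prop}\label{prop:scattered}
Let $c\le1/3$ and $\widehat\Sigma=\Sigma$. Restrict $\Theta(r)$ to the vectors that vanish on columns $1$ and $q$ and whose nonzero entries in a same row are at least three columns apart. On this class, the conclusion of Theorem~\ref{th:white}(i) holds for all $r>r_{\rm scat}=(1+\sqrt c)/\sqrt{1+\phi^2}$.
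\end{prop}

\section{Numerical illustration}\label{sec:num}

A threshold $r$ corresponds to about $2r^2b^{-2}\log q$ observations for coefficients of size $b$. Table~\ref{tab} therefore lists $r^2$ for AR(1) errors and $c=1/4$. The entries are evaluations of the asymptotic formulas, not simulation results. The last two columns are the values of $\phi$ used in the experiments of \citet{source}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
$\phi$&0&0.1&0.2&0.3&0.5&0.95\\
\hline
Whitened Lasso, all supports ($\rwh^2$)&2.25&3.04&4.43&53.85&$\infty$&$\infty$\\
Raw Lasso, the best rule ($\rsoft^2$)&2.25&2.27&2.34&2.47&3.00&23.08\\
Best procedure ($r_*^2$)&2.25&2.23&2.16&2.06&1.80&10.26\\
Whitened Lasso, scattered supports ($r_{\rm scat}^2$)&2.25&2.23&2.16&2.06&1.80&1.18\\
\hline
\end{tabular}
\medskip
\caption{Squared thresholds for AR(1) errors, $G=\Id$ and $c=1/4$.}\label{tab}
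\end{table}

For $\phi=0.95$ and scattered supports, whitening divides the sufficient sample size by about $20$. This is of the order of the tenfold gain that \citet{source} observed. Over all supports, it multiplies the required sample size by more than $20$ already at $\phi=0.3$. For the tabulated values $\phi\le0.5$, the procedure of Theorem~\ref{th:minimax} achieves on all supports the threshold that Proposition~\ref{prop:scattered} gives on scattered ones.

\section{Proofs}\label{sec:proofs}

For a finite index set $I$ we write $\|u\|_{[I]}^2=u_I'((\Gamma_\infty)_{I,I})^{-1}u_I$. In particular, $\|u\|_{[\cI]}^2=u'\Gamma^{-1}u$ for $u\in\mathbb R^{\cI}$.

\begin{proof}[Proof of Proposition~\ref{prop:kkt}]
Let $h=\widehat\beta(\lambda)-\beta$. The optimality condition for \eqref{eq:lasso} is $A(\xi-h)=\lambda u$, where $u$ is a subgradient of the $\ell_1$-norm at $\widehat\beta(\lambda)$. If the signs are correct, then $u\in F$ and $h$ vanishes outside $J$. For $S\supset J$ this gives $(A\xi)_S-A_{S,S}h_S=\lambda u_S$, and we multiply by $R^S$.
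\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:white}]
We condition on $\widehat E$. It suffices to treat an arbitrary deterministic sequence $V=W^{-1}$ with $\|V-\Gamma\|_\infty\to0$, since the constant $\Lambda'$ and the vector $\beta$ chosen below do not depend on it. As $V-\Gamma$ is symmetric, its spectral norm also tends to zero. Hence $\Gamma$ lies between $(1-o(1))V$ and $(1+o(1))V$ in the positive semidefinite order.

Let $s=\sign(\beta_J)$ and
\[
v=W_{J^c,J}R^Js,\qquad \chi=(W\xi)_{J^c}-W_{J^c,J}\eta^J,\qquad H=W_{J^c,J^c}-W_{J^c,J}R^JW_{J,J^c}.
\]
Up to factors $1+o(1)$ in the same order, $\Cov(\chi)$ equals $H$ and $\Cov(\eta^J)$ equals $R^J$. Also $R^S\preceq V_{S,S}$ for all $S$. By the optimality conditions and strict convexity, the signs are recovered at $\lambda$ if and only if
\begin{equation}\label{eq:iff}
|\chi_k+\lambda v_k|\le\lambda\quad(k\notin J),\qquad |\beta_j|+s_j(\eta^J-\lambda R^Js)_j>0\quad(j\in J).
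\end{equation}

Fix a small $\eps>0$. The matrices $W$ and $R^J$ have bounded spectral norms, so $\|v\|_2^2=O(q^c)$. The positive semidefinite matrix $W_{J^c,J^c}-H$ has bounded norm and rank at most $|J|$, so its trace is $O(q^c)$. Therefore all but $O(q^c)$ indices $k\notin J$ are \emph{regular}, meaning that
\[
|v_k|\le\eps\qquad\text{and}\qquad H_{k,k}\ge W_{k,k}-\eps.
\]

(i) Let $k\notin J$ lie in row $i$ and let $S=J\cup\{k\}$. Block inversion gives $H_{k,k}=1/R^S_{k,k}$ and $v_k=-R^S_{k,J}s/R^S_{k,k}$. By Lemma~\ref{lem:schur}, $1-|v_k|\ge(\Delta_i-o(1))/R^S_{k,k}$. Thus
\[
\frac{\sqrt{H_{k,k}}}{1-|v_k|}\le\frac{\sigma_i}{\Delta_i}+o(1)\le\frac\Lambda{\sqrt c}+o(1).
\]
If $k$ is regular, this ratio is also at most $\Lambda/(1-\eps)+o(1)$, because $H_{k,k}\le W_{k,k}\le\omega_i+o(1)$ by Lemma~\ref{lem:norm}(i). Take $\Lambda'=\Lambda/(1-2\eps)$ and $\lambda=\Lambda'a_q$. We apply a Gaussian union bound to the at most $pq$ regular indices, and another to the $O(q^c)$ other ones. They show that the first condition in \eqref{eq:iff} holds with probability tending to one.

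By Lemma~\ref{lem:schur} and a union bound over $J$, with probability tending to one,
\[
|\eta^J_j|+\lambda|(R^Js)_j|\le(\sigma_i\sqrt c+\Lambda'\ell_i+\eps)a_q\qquad\text{for all }j=(i,t)\in J.
\]
For small $\eps$ this is less than $ra_q$, which gives the second condition. All the bounds are uniform over $\Theta(r)$.

(ii) Choose $L$ so that, for each $i$, the row of $\Gamma_\infty$ indexed by $(i,0)$ has $\ell_1$-mass at most $\eps$ outside $\cD_L$. For each $i$, reserve two runs of $\lfloor q^c/(2pD)\rfloor$ consecutive blocks, the $2p$ runs being disjoint. In such a block, let $j$ be the entry in row $i$ of the middle column, and let $g_l\in\{-1,1\}$ satisfy $g_l\Gamma_{j,l}=|\Gamma_{j,l}|$. In the blocks of the first run, set $\beta_l=ra_qg_l$. In those of the second, set $\beta_j=0$ and $\beta_l=-ra_qg_l$ for $l\ne j$. Set $\beta=0$ elsewhere, so that $\beta\in\Theta(r)$.

Suppose that the signs are recovered at $\lambda=xa_q$. Proposition~\ref{prop:kkt} with $S=\cI$ gives $\widehat\beta(\lambda)-\beta=\xi-\lambda Vu$ with $u\in F$. For large $q$, we have $(Vu)_j\ge\ell_i-3\eps$ in the first run and $(Vu)_j\le\Delta_i+3\eps$ in the second. Hence
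\[
ra_q>\lambda(\ell_i-3\eps)-\xi_j\ \text{ in the first run},\qquad \xi_j\le\lambda(\Delta_i+3\eps)\ \text{ in the second}.
\]
We now use a theorem of \citet{berman}: the maximum of $N$ consecutive terms of a stationary standard Gaussian sequence with square summable covariances is $(1+o_P(1))\sqrt{2\log N}$. It applies to $\pm\xi_j/\sigma_i$ along each run. So, outside an event of vanishing probability that does not depend on $\lambda$,
\begin{equation}\label{eq:x1}
r>x(\ell_i-3\eps)+\sigma_i\sqrt c-\eps,\qquad x(\Delta_i+3\eps)\ge\sigma_i\sqrt c-\eps\qquad(1\le i\le p).
\end{equation}

By Lemma~\ref{lem:norm}(i), $W_{k,k}\ge\omega_i-\eps$ for all but a bounded number of indices $k$ in row $i$. Thus at least $q/2$ regular indices of this row satisfy $\Var(\chi_k)\ge\omega_i-3\eps$. For these, \eqref{eq:iff} requires $|\chi_k|\le(1+\eps)\lambda$. The spectrum of the Schur complement $H$ is bounded away from $0$ and $\infty$, so Lemma~\ref{lem:max} applies with $\eta_k=\chi_k$ and $\zeta_k=\chi_k/\sqrt{\Var(\chi_k)}$. Outside another event of vanishing probability,
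\begin{equation}\label{eq:x2}
(1+\eps)x\ge(1-\eps)\sqrt{\omega_i-3\eps}\qquad(1\le i\le p).
\end{equation}

Suppose that \eqref{eq:x1} and \eqref{eq:x2} had a solution $x\ge0$ for arbitrarily small $\eps$. The first inequality keeps these solutions bounded. Passing to a limit point gives $\min_i\Delta_i>0$, $x\ge\Lambda$ and $r\ge\rwh$, a contradiction. Hence for some $\eps$ there is no solution, and $\PP_\beta(\cR)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
Generate $\beta$ from $\cJ$ and an independent uniform vector $s\in\{-1,1\}^{\cI}$, so that $\beta_J=ra_qs_J$. Then draw, uniformly and without replacement, blocks $j_1,\dots,j_M$ in $\cJ$ and blocks $k_1,\dots,k_M$ outside $\cJ$. We call these $2M$ blocks the \emph{probes}. Let $\mathcal G$ be the event that $b^-_{j_\nu}\ge\alpha b^+_{k_\nu}$ for some $\nu\le M$.

\emph{Step 1: it suffices to show that $\PP(\mathcal G)\to1$.} Let $\kappa$ be the $\lceil(Q-m)/(4M)\rceil$-th smallest of the $b_k^+$. Fewer than $(Q-m)/(4M)$ of them are strictly less than $\kappa$. If the conclusion fails for $\beta$, then fewer than $m/(4M)$ of the $b_j^-$ are at least $\alpha\kappa$. Given such a $\beta$, a union bound shows that, with probability at least $1/2$, we have $b^-_{j_\nu}<\alpha\kappa\le\alpha b^+_{k_\nu}$ for all $\nu$. So the conclusion fails with probability at most $2\PP(\mathcal G^c)$.

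\emph{Step 2: exchangeability.} Let $\cS=\cJ\cup\{k_1,\dots,k_M\}$. Given $\cS$, the list $(j_1,k_1,\dots,j_M,k_M)$ is a uniform list of distinct elements of $\cS$, independent of $s$. Let $S$ be the union of the blocks in $\cS$, and let $P$ be the union of the probes. Note that $S\setminus P\subset J$. For $k\in\cS$, let $\rho_k$ be the row of $R^S$ indexed by $o_k$. It depends on $\cS$, but not on which blocks of $\cS$ are active. Its entry $\rho_{k,o_k}$ is positive, since $R^S=(W_{S,S})^{-1}\diag(w_S)$. For a probe $k$, put
\[
y_k=\sum_{l\in S\setminus P}\rho_{k,l}s_l,\qquad T_k=|y_k|+\sum_{l\in I_k}|\rho_{k,l}|,\qquad g_k=\sum_{l\in P\setminus I_k}|\rho_{k,l}|.
\]

\emph{Step 3: the probes hardly interact.} Define $\eps$ by $\alpha=(1-\eps)/(1+\eps)$. Let $K=\lceil2MD(1+1/\eps)\rceil$ and $y_k^0=\sum_{l\in S\setminus I_k}\rho_{k,l}s_l$. Let $k$ and $k'$ be the probes at two given positions of the list. Given $\cS$ and $k$, the block $k'$ is uniform among $m+M-1$ blocks and independent of $s$. Lemma~\ref{lem:LO} gives
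\[
\PP\big(|y_k^0|<K|\rho_{k,l}|\text{ for some }l\in I_{k'}\big)\le\frac{2(K+1)\sqrt{D(m+M-1)}}{m+M-1}\le2(K+1)\sqrt{D/m}.
\]
Hence, outside an event of probability at most $8M^2(K+1)\sqrt{D/m}$, every probe satisfies
\[
g_k\le\frac{2MD}K|y_k^0|\le\frac{|y_k|+g_k}{1+1/\eps},
\]
and therefore
\begin{equation}\label{eq:stable}
g_k\le\eps|y_k|\le\eps T_k.
\end{equation}

\emph{Step 4: some pair is favorable.} Call the pair $(j,k)=(j_\nu,k_\nu)$ favorable if
\[
T_j\ge T_k\qquad\text{and}\qquad s_{o_j}\Big(y_j+\sum_{l\in I_j}\rho_{j,l}s_l\Big)=T_j.
\]
Condition on $\cS$, on the unordered pairs $\{j_\nu,k_\nu\}$ and on the signs outside $P$. This fixes all the $y_k$ and $T_k$. The orders within the pairs and the signs in $P$ remain independent and uniform.

The first requirement has conditional probability at least $1/2$. The second is met by at least one of the $2^D$ sign patterns on $I_j$. Indeed, choose $s_{o_j}$ with $s_{o_j}y_j\ge0$, choose the other $s_l$ with $s_{o_j}s_l\rho_{j,l}\ge0$, and recall that $\rho_{j,o_j}>0$. The $M$ pairs are conditionally independent, so none is favorable with probability at most $(1-2^{-D-1})^M$.

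\emph{Step 5: conclusion.} Suppose that \eqref{eq:stable} holds and that $(j,k)$ is favorable. Every $u\in F$ agrees with $s$ on $(S\setminus P)\cup I_j$. Using the set $S$ in both parts of \eqref{eq:b}, we get
\[
b_k^+\le T_k+g_k\le(1+\eps)T_k,\qquad b_j^-\ge T_j-g_j\ge(1-\eps)T_j\ge\alpha b_k^+.
\]
Thus $\PP(\mathcal G^c)\le8M^2(K+1)\sqrt{D/m}+(1-2^{-D-1})^M$. This bound does not involve $(W,w)$, and it tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
(i) Take $\eps=(r-\rsoft)/3$ and $\lambda=(\sigma+\eps)a_q$. With probability tending to one, $\max_j|\xi_j|\le\lambda$ and $\max_{j\in J}|\xi_j|\le(\sigma\sqrt c+\eps)a_q$. Soft thresholding at $\lambda$ then returns the correct signs.

(ii) Choose $0<\varsigma<\sigma$ and $0<\alpha<1$ with $r<\alpha^2\varsigma(1+\sqrt c)$. Take $L$, $i_0$ and $d$ from Lemma~\ref{lem:norm}(ii). Let $o_k$ and $d_k$ be the translates of $(i_0,0)$ and of $d$ to the block $I_k$. By conditioning on $\widehat E$, it suffices to obtain a bound that is uniform over deterministic rules.

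Fix such a rule and a vector $\beta$ for which the conclusion of Proposition~\ref{prop:swap} holds. Let $\mathcal K_0$ and $\mathcal K_1$ be the families of empty and of active blocks that it provides. Then $|\mathcal K_0|\ge q^{1-o(1)}$ and $|\mathcal K_1|\ge q^{c-o(1)}$. For each $k\in\mathcal K_0\cup\mathcal K_1$, pick a set $S_k$ attaining the optimum in \eqref{eq:b} and put $\eta_k=\eta^{S_k}_{o_k}$. These sets do not depend on $\xi$. Since $S_k\supset I_k$, the variable $\eta_k$ is $\xi_{o_k}$ plus a linear function of the coordinates of $\xi$ outside $I_k$.

Let $\zeta_k=\varsigma\,d_k'\Gamma^{-1}\xi$. For any vector $x$, $\Cov(x'\xi,\zeta_k)=\varsigma\,x'd_k$. As $d_k$ is supported on $I_k$ and equals $1$ at $o_k$, we get $\Cov(\eta_k,\zeta_k)=\varsigma$. Moreover $\Var(\zeta_k)\le\varsigma^2\|d\|_*^2\le1$. The $d_k$ have disjoint supports, so $\Cov(\zeta)\preceq C_0\varsigma^2\|d\|_2^2\,\Id$. Lemma~\ref{lem:max}, applied to each family, shows that
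\begin{equation}\label{eq:big}
\alpha\max_{k\in\mathcal K_0}|\eta_k|+\max_{j\in\mathcal K_1}|\eta_j|\ge\big(\alpha^2\varsigma(1+\sqrt c)-o(1)\big)a_q>ra_q
\end{equation}
with probability $1-o(1)$, uniformly in the rule and in $\beta$.

Suppose that the signs are recovered at some $\lambda$. Proposition~\ref{prop:kkt} gives
\[
|\eta_k|\le\lambda\kappa\quad(k\in\mathcal K_0),\qquad 0<ra_q+\sign(\beta_{o_j})\eta_j-\lambda\alpha\kappa\quad(j\in\mathcal K_1).
\]
Eliminating $\lambda\kappa$, we see that $\xi$ belongs to
\[
\mathcal C=\big\{\xi:\ \alpha|\eta_k|-\sign(\beta_{o_j})\eta_j<ra_q\ \text{ for all }k\in\mathcal K_0,\ j\in\mathcal K_1\big\}.
\]
If both $\xi$ and $-\xi$ belong to $\mathcal C$, then \eqref{eq:big} fails. Since $\xi$ and $-\xi$ have the same law,
\[
2\PP_\beta(\cR)\le\PP(\xi\in\mathcal C)+\PP(-\xi\in\mathcal C)\le1+\PP(\xi\in\mathcal C,\,-\xi\in\mathcal C)=1+o(1).
\]
It remains to integrate over $\beta$, using Proposition~\ref{prop:swap}.
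\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
(i) Let $\Gamma_L$ be the restriction of $\Gamma_\infty$ to $\cD_L$. The matrix $\widehat E'\widehat E$ is Wishart with $n-p$ degrees of freedom and scale $\Sigma$. Hence $\widehat\gamma(h)$ has bias at most $|h|\gamma(0)/q$ and variance at most $2(\sup f)^2/q$. It follows that $\|\widehat\Gamma_L-\Gamma_L\|_\infty=O_P(L/\sqrt q)$. So, with probability tending to one, replacing $\widehat\Gamma_L$ and $\widehat\sigma$ by $\Gamma_L$ and $\sigma$ changes all the statistics and thresholds by factors $1+O(q^{-1/3})$. These factors do not affect the comparisons below.

A standard Gaussian vector in dimension $D$ has norm greater than $\sqrt D+x$ with probability at most $e^{-x^2/2}$, and here $D=o(a_q)$. Call a column active if $\beta$ does not vanish on it. With probability tending to one, for all $L<t\le q-L$,
\[
\|\Gamma_L^{-1/2}\xi^{(t)}\|_2\le a_q+\tfrac12\sqrt{a_q},\quad\text{and}\quad \|\Gamma_L^{-1/2}\xi^{(t)}\|_2\le\sqrt c\,a_q+\tfrac12\sqrt{a_q}\ \text{ if $t$ is active}.
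\]
By the first bound, none of these columns is kept if $\beta^{(t)}=0$. If $t$ is active, then $\|\Gamma_L^{-1/2}\beta^{(t)}\|_2\ge ra_q/\tau_L$, with $\tau_L$ as in Lemma~\ref{lem:norm}(iii). Since $\tau_L\to\tau$ and $r/\tau-\sqrt c>1$, every active column is kept.

Let $\mathcal T$ be the deterministic set made of the $2L$ boundary columns and the columns within distance $L$ of an active one. On the event above, the kept columns lie in $\mathcal T$ and
\[
\widehat N\le|\mathcal T|\le(2L+2)\widehat N,\qquad |\mathcal T|\le q^{c+o(1)}.
\]
With probability at least $1-2pe^{-a_q/8}$, all the entries of $\xi$ in the columns of $\mathcal T$ have modulus at most $\sigma(\sqrt{2\log|\mathcal T|}+\frac12\sqrt{a_q})$. This is less than the threshold of the second step, because $\log(2L+2)=o(a_q)$. That threshold is at most $(\sigma\sqrt c+o(1))a_q<ra_q/2$. Hence $\widehat s=\sign(\beta)$. The bounds are uniform over $\Theta(r)$.

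(ii) We construct a prior for each of the two terms in $r_*$.
\begin{itemize}
\item If $r<(1+\sqrt c)\tau$, choose $u\in\cU$ and $x$ with $\max\{1,r\|u\|_*\}<x<1+\sqrt c$. Take $L$ such that $\cD_L$ contains the support of $u$. Put $N=Q$, $c'=1$ and $\theta=q^{c-1}/(4p)$.
\item If $r<2\sqrt c\,\sigma$, choose $L$ and $u=d$ from Lemma~\ref{lem:norm}(ii), and $x$, with $r\|d\|_*<x<2\sqrt c$. Put $N=\lfloor q^c/D\rfloor$, $c'=c$ and $\theta=1/3$.
\end{itemize}
In both cases $N=q^{c'+o(1)}$, $\theta=q^{c-c'+o(1)}$ and $(x-\sqrt{c'})^2<c$. For $k\le N$, let $u_k$ be the translate of $u$ to $I_k$, and let $\mu_k=xa_qu_k/\|u_k\|_{[\cI]}$. By Lemma~\ref{lem:norm}(i), the factor multiplying $u_k$ is at least $ra_q$.

In the first case let $\beta^0=0$. In the second, let $\beta^0$ equal $ra_q+\max_k\|\mu_k\|_\infty$ on $I_1\cup\dots\cup I_N$, except at the translates of $(i_0,0)$ to these blocks, and let it vanish there and elsewhere. Set
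\[
\beta=\beta^0+\sum_{k\le N}z_k\mu_k,
\]
where the $z_k$ are independent and take the values $1,-1,0$ with probabilities $\theta,\theta,1-2\theta$. In the second case $\beta$ always lies in $\Theta(r)$. In the first it does so with probability tending to one, by the law of large numbers and since $2\theta QD\le q^c/2$.

Distinct vectors $z$ give distinct sign vectors. So the average probability of success is largest for the posterior mode of $z$, and it suffices to show that the true $z$ is not a mode, with probability tending to one. Changing $z_k$ from $0$ to $\pm1$ multiplies the posterior probability of the true vector by
\[
\frac\theta{1-2\theta}\exp\big(\pm\mu_k'\Gamma^{-1}\xi-x^2\log q\big).
\]
With probability tending to one, at least $N/4$ of the $z_k$ vanish. The variables $\mu_k'\Gamma^{-1}\xi/(xa_q)$ have unit variances, and their covariance matrix is at most $C_0^2\,\Id$. By Lemma~\ref{lem:max}, applied given $z$, the logarithm of the largest factor is at least
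\[
\big(c-c'+2x\sqrt{c'}-x^2-o_P(1)\big)\log q=\big(c-(x-\sqrt{c'})^2-o_P(1)\big)\log q.
\]
This is positive with probability tending to one.

(iii) We have $\tau<\sigma$ by Lemma~\ref{lem:norm}(iii), and $2\sqrt c<1+\sqrt c$. Hence $r_*<\rsoft$. Now suppose that $\rwh$ is finite, and let $i$ satisfy $\sigma_i=\sigma$. Then $\ell_i>\sigma^2$, and $\sigma^2\omega_i\ge1$ by the Cauchy--Schwarz inequality. Thus $\Lambda\ell_i>\sigma$ and $\rwh>\rsoft$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ar}]
Here $1/f(\theta)=|1-\phi e^{\mathrm i\theta}|^2$, so that
\[
\sigma_i^2=\frac1{1-\phi^2},\quad\omega_i=1+\phi^2,\quad\ell_i=\frac1{(1-|\phi|)^2},\quad\Delta_i=\frac{1-3|\phi|}{(1-|\phi|)^2(1+|\phi|)}.
\]
Also $\|u\|_*^2=\sum_{i,t}(u_{i,t}-\phi u_{i,t-1})^2$. In a nonzero row of $u\in\cU$, the term at the first nonzero entry is at least $1$, and the term just after the last one is at least $\phi^2$. A single unit entry attains $1+\phi^2$. Hence $\tau^{-2}=1+\phi^2$, and the formulas follow.
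\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scattered}]
We use \eqref{eq:iff}. Put $\omega=1+\phi^2$ and $\varrho=|\phi|/\omega\le1/2$. Since $\Sigma^{-1}$ is tridiagonal, $R^J=\Id/\omega$. Each $k\notin J$ has at most one active neighbor in its row. If it has none, then $v_k=0$ and $H_{k,k}\le\omega$. For the at most $2q^c$ other indices, $|v_k|=\varrho$ and $H_{k,k}\le\omega(1-\varrho^2)$, so that $H_{k,k}/(1-|v_k|)^2\le3\omega\le\omega/c$. Take $\lambda=(1+\eps)\sqrt\omega\,a_q$. Union bounds now give \eqref{eq:iff} with probability tending to one, as soon as $r>(1+\eps+\sqrt c)/\sqrt\omega$.
\end{proof}

\section{Technical lemmas}\label{sec:lemmas}

Let $\cU_0$ be the set of vectors in $\cU$ that do not vanish on column $0$, and let $e_j$ denote the canonical basis vectors.

\begin{lemma}\label{lem:norm}
\begin{enumerate}[label=\rm(\roman*)]
\item For $u\in\ell^2$, the quantity $\|u\|_{[I]}$ is nondecreasing in $I$, and $\|u\|_{[\cD_L]}\to\|u\|_*$ as $L\to\infty$. Moreover $\|e_{(i,t)}\|_*^2=\omega_i$.
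\item For $0<\varsigma<\sigma$, there are $L$, $i_0$ and a vector $d$ supported on $\cD_L$ such that $d_{(i_0,0)}=1$ and $\|d\|_*\le1/\varsigma$.
\item Let $1/\tau_L=\inf_{u\in\cU_0}\|u\|_{[\cD_L]}$. Then $\tau_L\to\tau$. If $\gamma(h)\ne0$ for some $h\ne0$, then $\tau<\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The quantity $\|u\|_{[I]}^2$ is the supremum of $2\langle x,u\rangle-\langle x,\Gamma_\infty x\rangle$ over the vectors $x$ supported on $I$, and $\|u\|_*^2$ is the same supremum over $\ell^2$. The last claim holds because $\Gamma_\infty^{-1}$ has symbol $G/f$.

(ii) Take $i_0$ with $\sigma_{i_0}=\sigma$. The vector $\Gamma_\infty e_{(i_0,0)}/\sigma^2$ equals $1$ at $(i_0,0)$ and has $\|\cdot\|_*$-norm $1/\sigma$. Its truncations to $\cD_L$ converge to it in $\ell^2$.

(iii) By (i) and translation invariance, $1/\tau_L$ increases to a limit $\bar\ell\le1/\tau$. Let $u^L$ be a minimizer supported on $\cD_L$. It exists because the constraint set is closed, and $\|u^L\|_2^2\le C_0/\tau^2$. A subsequence converges pointwise to some $u\in\ell^2$. The nonzero entries of $u$ have modulus at least $1$, so there are finitely many, and $u\in\cU_0$. For fixed $L'$, we have $\|u\|_{[\cD_{L'}]}=\lim\|u^L\|_{[\cD_{L'}]}\le\bar\ell$. Hence $1/\tau\le\|u\|_*\le\bar\ell$. This shows that $\tau_L\to\tau$ and that $\|u\|_*=1/\tau$.

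Pick $j=(i,0)$ with $u_j\ne0$. The Cauchy--Schwarz inequality gives
\[
1\le|u_j|\le\|\Gamma_\infty e_j\|_*\|u\|_*=\sigma_i/\tau\le\sigma/\tau.
\]
If $\tau=\sigma$, equality holds throughout, so $u=\pm\Gamma_\infty e_j/\sigma_i^2$. For $h\ne0$, the entry $(i,h)$ of this vector has modulus $|\gamma(h)|/\gamma(0)<1$. Since $u\in\cU$, it must vanish.
\end{proof}

The next lemma makes no assumption on the correlations between the $\eta_k$, which we cannot control when $W$ is arbitrary. Its proof is a greedy selection in the spirit of the Dvoretzky--Rogers lemma.

\begin{lemma}\label{lem:max}
Let $(\eta_k,\zeta_k)_{k\le N}$ be centered and jointly Gaussian. Suppose that $\Cov(\zeta)\preceq C\,\Id$, and that $\Var(\zeta_k)\le1$ and $\Cov(\eta_k,\zeta_k)\ge\varsigma>0$ for all $k$. Then, for $\alpha\in(0,1)$,
\[
\PP\Big(\max_{k\le N}|\eta_k|\le\alpha\varsigma\sqrt{2\log N}\Big)\le\delta_N,
\]
where $\delta_N$ depends only on $(N,\alpha,C)$ and tends to zero as $N\to\infty$.
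\end{lemma}

\begin{proof}
We may take $\varsigma=1$. We work in the Hilbert space spanned by the variables. If $\|\eta_k\|>\log N$ for some $k$, the probability is at most $\sqrt{2/\log N}$. Assume from now on that $\|\eta_k\|\le\log N$ for all $k$.

Let $\Pi$ be the orthogonal projection onto a subspace of dimension at most $N/\log^3N$. Every unit vector $e$ satisfies $\sum_k\langle e,\zeta_k\rangle^2\le C$. Summing over an orthonormal basis of the subspace, we find $k$ with $\|\Pi\zeta_k\|^2\le C/\log^3N$. For this $k$ and for large $N$,
\[
\|\eta_k-\Pi\eta_k\|\ge\langle\eta_k-\Pi\eta_k,\zeta_k\rangle\ge1-\|\eta_k\|\,\|\Pi\zeta_k\|\ge1-\sqrt{C/\log N}\ge\sqrt\alpha.
\]
We can thus select successively $\lfloor N/\log^3N\rfloor$ of the $\eta_k$, each with conditional variance at least $\alpha$ given the previous ones. For a given variance, the Gaussian measure of a symmetric interval is largest when the mean is zero. So each selected variable exceeds $\alpha\sqrt{2\log N}$ in modulus with conditional probability at least $\PP(|\mathcal N(0,1)|>\sqrt{2\alpha\log N})=N^{-\alpha+o(1)}$. The probability that none does is at most $\exp(-N^{1-\alpha+o(1)})$.
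\end{proof}

\begin{lemma}\label{lem:LO}
Let $x\in\mathbb R^N$, let $s$ be uniform on $\{-1,1\}^N$, and let $K\ge1$ be an integer. Then
\[
\sum_{l=1}^N\PP\big(|x's|<K|x_l|\big)\le2(K+1)\sqrt N.
\]
\end{lemma}

\begin{proof}
We use the Littlewood--Offord inequality of \citet{erdos}: if $l$ real numbers have modulus at least $a>0$, then at most $\binom l{\lfloor l/2\rfloor}\le2^l/\sqrt l$ of their $2^l$ signed sums lie in a given open interval of length $2a$. Order the entries so that $|x_1|\ge\dots\ge|x_N|$. The terms with $x_l=0$ vanish. If $x_l\neq0$, cover $(-K|x_l|,K|x_l|)$ by $K+1$ open intervals of length $2|x_l|$ and condition on $s_{l+1},\dots,s_N$. The $l$-th term is then at most $(K+1)/\sqrt l$, and we sum over $l$.
\end{proof}

The last lemma is a classical property of Gaussian elimination.

\begin{lemma}\label{lem:schur}
Let $V$ be positive definite with $V_{j,j}\ge\sum_{l\ne j}|V_{j,l}|$ for all $j$, and let $R=((V^{-1})_{S,S})^{-1}$. Then, for $j\in S$,
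\[
\sum_{l\in S}|R_{j,l}|\le\sum_l|V_{j,l}|,\qquad R_{j,j}-\sum_{l\in S\setminus\{j\}}|R_{j,l}|\ge V_{j,j}-\sum_{l\ne j}|V_{j,l}|.
\]
\end{lemma}

\begin{proof}
The matrix $R$ is the Schur complement obtained from $V$ by eliminating the indices outside $S$ one at a time. Eliminating $k$ deletes the entry $V_{j,k}$ from row $j$. It changes the rest of that row by a vector of $\ell_1$-norm $|V_{j,k}|\sum_{l\ne k}|V_{k,l}|/V_{k,k}\le|V_{j,k}|$. So both inequalities hold after one step. The second one preserves the hypothesis, and we conclude by induction.
\end{proof}

\end{document}
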